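# A Sharp Threshold for Identifying the Noise Covariances of Left-Invertible Linear Gaussian Systems with Intermittent Unknown Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that cancel an unknown input often fail to determine the process and measurement noise covariances $Q$ and $R$. Faults and attacks, however, are not always present. This paper considers a known linear time-invariant (LTI) system with Gaussian noises. Its unknown input is independent of the noises, has unrestricted amplitude, and vanishes at a fraction at least $\alpha\in(0,1)$ of the sampling instants. These instants are unknown and may all be isolated. For every left-invertible system we find a number $\alpha^\star$ such that $(Q,R)$, ranging over a compact convex set of positive definite pairs, can be estimated uniformly consistently if and only if $\alpha>\alpha^\star$. Revealing the instants does not lower this threshold. If the noise spectrum determines $(Q,R)$, then $\alpha^\star$ is a rational number in $[0,1/2]$ given by finitely many rank tests, and every such rational occurs. Above the threshold, and with no invariant zeros on the unit circle, the minimax error from $N$ samples has order $N^{-1/2}$ or $1/\log N$, according to an algebraic condition. Without left invertibility, the threshold lies between $\alpha^\star$ and $\sqrt{\alpha^\star}$ and can exceed $\alpha^\star$.

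## I. Introduction

Faults, attacks and target maneuvers are commonly represented by an input for which no model is assumed. Hautus [1] characterized the systems whose state can be observed despite such an input, and minimum-variance unbiased filters are available for them [2], [3]. These filters require $Q$ and $R$. Without unknown inputs, the covariances can be estimated by autocovariance least-squares [4] or from measurement differences [5].

Kong et al. [6] asked whether $Q$ and $R$ remain identifiable when an unknown input is present. For single-step measurement differences they found very restrictive conditions, and joint identification fails in all three of their examples. A negative result for autocovariance least-squares appears in [7]. Kost et al. [8] use longer windows and check identifiability by a numerical rank. All these methods cancel the input at every instant, together with the noise that enters alongside it. They therefore gain nothing when the input is sometimes absent.

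We ask how often the input has to pause for $Q$ and $R$ to be identifiable by any method. Call an instant *quiet* if the input vanishes there, and suppose that a fraction at least $\alpha$ of the instants is quiet. For Gaussian noises, inputs independent of the noises, and left-invertible systems, we establish:

(i) a necessary and sufficient condition $\alpha>\alpha^\star$ for uniformly consistent estimation, which is the same whether or not the quiet instants are known (Theorem 2);

(ii) a finite procedure for computing $\alpha^\star$ (Theorem 1);

(iii) the minimax rate, when no invariant zero lies on the unit circle (Theorem 3).

No stability, observability, rank matching or minimum phase assumption is needed. Under the full-rank decoupling condition of [6], with $A$ nonsingular, we obtain $\alpha^\star=0$. The input may then act at 99.9% of the instants, with arbitrary amplitudes, and both covariances remain identifiable.

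The closest statistical results concern independent scalar Gaussian samples with shifted means. High frequencies of the empirical characteristic function recover their variance [9]. The minimax rate, of order $1/\log N$ for a fixed shifted fraction, was obtained in [10] for small fractions and by Kotekal and Gao [11] for fractions below one half. Our scalar statistic is a variant of theirs, and our logarithmic lower bound borrows their device of matching characteristic functions at low frequencies. Regression can remain consistent when most responses carry outliers independent of the design [12]. Outlier-robust autocovariance methods include [13], [14]. To our knowledge, an exact threshold for noise covariances in dynamic systems has not been given before.

Dynamics create a difficulty that is absent from the scalar problem. The informative combinations of outputs depend on the arrangement of the quiet instants, and two competing explanations of the data may use different arrangements. In secure state estimation, a similar ambiguity doubles the required sensor redundancy [15]. Our main step, Proposition 2, shows that for left-invertible systems it does not change the threshold.

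Section II states the problem, Section III proves the results, Section IV works out examples, and Section V concludes.

**Notation:** Polynomials and rational matrices have real coefficients, and $X^*(z)=X(1/z)^{\mathrm T}$. The support of a Laurent polynomial $t=\sum_k t_kz^k$ is $\operatorname{supp}t=\{k:t_k\ne0\}$, and $\langle t,y\rangle=\sum_k t_ky_k$. Time intervals consist of integers. The density of $Z\subset\mathbb Z$ is $\lim_N|Z\cap[0,N)|/N$, when the limit exists. Total variation distance is denoted by $\mathrm{TV}$.

## II. Preliminaries and Problem Statement

The outputs $y_0,\dots,y_{N-1}$ are generated by

$$x_{k+1}=Ax_k+Bd_k+Gw_k,\qquad y_k=Cx_k+Dd_k+v_k,\tag{1}$$

where $x_k\in\mathbb R^n$, $d_k\in\mathbb R^q$, $y_k\in\mathbb R^p$, and the five matrices are known. The noises $w_k\sim\mathrm N(0,Q)$ and $v_k\sim\mathrm N(0,R)$ are all independent. The initial state and the input are deterministic and unknown. Random ones that are independent of the noises are covered by conditioning.

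The parameter $\theta=(Q,R)$ lies in a known compact convex set $\Theta$ of positive definite pairs, with more than one element. Let $\mathcal V=\operatorname{span}(\Theta-\Theta)$, write its elements as $\Delta=(\Delta_Q,\Delta_R)$, and fix $\theta_0$ in the relative interior of $\Theta$. This formulation includes joint identification, identification of one covariance given the other, and diagonal covariances. Define

$$H=C(zI-A)^{-1}B+D,\quad F=C(zI-A)^{-1}G,\quad \Phi_\theta=FQF^*+R.\tag{2}$$

The noise spectrum $\Phi_\theta$ is linear in $\theta$, so $\Phi_\Delta$ is also defined.

The system is *left invertible* if $H$ has rank $q$ over the rational functions. For one lower bound we also exclude invariant zeros on the unit circle:

$$\operatorname{rank}\mathcal M(z)=n+q\ \text{ for }|z|=1,\qquad \mathcal M(z)=\begin{bmatrix}zI-A&-B\\ C&D\end{bmatrix}.\tag{3}$$

Both properties hold for strongly detectable systems [1] in which $[B^{\mathrm T}\ D^{\mathrm T}]$ has rank $q$.

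For $\alpha\in(0,1)$, an input is *admissible* if $d_k=0$ for at least $\alpha N$ indices $k\in[0,N)$. The minimax risk is

$$\mathcal R_N(\alpha)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ x_0,\ d\text{ admissible}}\mathbb E\|\hat\theta-\theta\|,\tag{4}$$

with the Euclidean norm. We call $\theta$ *identifiable at level $\alpha$* if $\mathcal R_N(\alpha)\to0$. Implied constants may depend on the system, $\Theta$ and $\alpha$, but not on $N$, $\theta$, $x_0$ or $d$.

**Problem 1.** Determine (i) the levels $\alpha$ at which $\theta$ is identifiable, and (ii) the order of $\mathcal R_N(\alpha)$ at those levels.

We use two classical results.

**Lemma 1.** *(i) (Skolem–Mahler–Lech [16].) Suppose that the characteristic roots of a complex linear recurrence sequence are nonzero and that no ratio of two distinct roots is a root of unity. Then the sequence is identically zero or has finitely many zeros.*

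*(ii) (Matrix Fejér–Riesz theorem [17].) A Laurent polynomial matrix $P=P^*$ with $\det P\not\equiv0$ and $P\succeq0$ on the unit circle equals $EE^*$ for a square polynomial matrix $E$.*

Our lower bounds use the two-point method. Under each of $\theta_0,\theta_1\in\Theta$, draw $(x_0,d)$ from some law independent of the noises. Suppose that $d$ is inadmissible with probability at most $\varepsilon$ in each case, and that the two output laws are within $\gamma$ in total variation. Conditioning on admissibility changes each law by at most $\varepsilon$. The triangle inequality then gives

$$\mathcal R_N(\alpha)\ge\tfrac12\|\theta_1-\theta_0\|(1-\gamma-2\varepsilon).\tag{5}$$

**Lemma 2.** *Let $U$ be a nondegenerate centered Gaussian vector on a subspace $V$, independent of random vectors $\xi_0,\xi_1$. Let $\Pi$ be the orthogonal projection onto $V^\perp$. Then*

$$\limsup_{\rho\to\infty}\mathrm{TV}(\xi_0+\rho U,\xi_1+\rho U)\le\mathrm{TV}(\Pi\xi_0,\Pi\xi_1).$$

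*Proof.* Couple $\xi_0,\xi_1$ so that their projections differ with probability $\mathrm{TV}(\Pi\xi_0,\Pi\xi_1)$. When the projections agree, $\xi_1-\xi_0\in V$. The distance between $\rho U$ and its translate by a fixed element of $V$ tends to zero. Dominated convergence finishes the proof. ∎

## III. Identifiability of Q and R under Intermittent Unknown Inputs

### A. Measurement differences and a necessary condition

Let $\mathcal K$ be the space of $1\times p$ Laurent polynomials $t$ for which $tC(zI-A)^{-1}$ is also a Laurent polynomial. Its elements are the multi-step *measurement differences*. A *window* of $t$ is an interval containing the supports of both polynomials. The space $\mathcal K$ is closed under multiplication by scalar Laurent polynomials. Every rational row can be brought into $\mathcal K$ by a nonzero scalar polynomial factor.

If $\operatorname{supp}t\subset[0,N)$, then

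$$tC(zI-A)^{-1}=\sum_{0\le j<k}t_kCA^{k-1-j}z^j+\Big(\sum_kt_kCA^k\Big)(zI-A)^{-1}.$$

Hence $\langle t,y\rangle$ is free of $x_0$ exactly when $t\in\mathcal K$ and $[0,N)$ is a window of $t$. In that case,

$$\langle t,y\rangle=\langle tH,d\rangle+\langle tF,w\rangle+\langle t,v\rangle.\tag{6}$$

The covariance of two such differences is

$$\Gamma_\theta(t,s)=\text{the constant coefficient of }t\Phi_\theta s^*.\tag{7}$$

We use (7) on all of $\mathcal K$ and write $\Gamma_\theta(t)=\Gamma_\theta(t,t)$. This form is linear in $\theta$ and invariant under a common time shift. It vanishes on pairs with disjoint windows.

For $Z\subset\mathbb Z$, let

$$\mathcal K(Z)=\{t\in\mathcal K:\operatorname{supp}(tH)\subset Z\}.$$

These differences are unaffected by any input that vanishes on $Z$. The methods of [6], [8] use elements of $\mathcal K(\emptyset)$.

Call $Z$ *blind* if $\Gamma_\Delta$ vanishes on $\mathcal K(Z)$ for some nonzero $\Delta\in\mathcal V$. Translates of $Z$ are then blind with the same $\Delta$. Define

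$$\alpha^\star=\sup\{\text{densities of blind sets}\},\tag{8}$$

with $\sup\emptyset=0$.

**Proposition 1.** *Let $Z$ be blind. There is $c>0$ such that $\mathcal R_N(\alpha)\ge c$ whenever some translate of $Z$ has at least $\alpha N$ elements in $[0,N)$. This remains true if the estimator is told the quiet instants.*

*Proof.* Take $\Delta$ from the definition and fix $\delta>0$ with $\theta_1=\theta_0+\delta\Delta\in\Theta$. Replace $Z$ by the translate. Under both parameters set $d_k=0$ on $Z$, and draw $x_0$ and the other $d_k$ independently from $\mathrm N(0,\rho^2I)$. The quiet set is almost surely $Z\cap[0,N)$ in both cases.

The output is $\xi_i+\rho U$, where $\xi_i$ is the response to the noises. By (6), the annihilator of the support of $U$ is contained in $\mathcal K(Z)$. Thus $\Pi\xi_0$ and $\Pi\xi_1$ are centered Gaussian vectors with the same covariance. Lemma 2 and (5) give $c=\delta\|\Delta\|/2$. ∎

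### B. Computation of $\alpha^\star$

In this subsection the system is left invertible. Clearing denominators in a left inverse of $H$ gives a matrix $L$ with rows in $\mathcal K$ and a scalar polynomial $a$ such that

$$LH=aI_q,\qquad a(0)\ne0.\tag{9}$$

Let $\nu=\deg a$, and let $J$ be the length of a common window of the rows of $L$. Let $m$ be the least common multiple of the orders of those roots of unity that are ratios of two roots of $aa^*$. Set $m=1$ if $\nu=0$.

Every $1\times q$ Laurent polynomial $c$ divisible by $a$ equals $tH$ with $t=(c/a)L\in\mathcal K$. Divisibility imposes at most $q\nu$ linear conditions. Therefore, for finite $W\subset\mathbb Z$,

$$q|W|-q\nu\le\dim\big(\mathcal K(W)H\big)\le q|W|.\tag{10}$$

The covariance changes that act along the input channel form the subspace

$$\mathcal N=\{\Delta\in\mathcal V:\Phi_\Delta=H\Psi H^*\text{ for some rational }\Psi\}.\tag{11}$$

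For $\Delta\in\mathcal N$, necessarily $\Psi=L\Phi_\Delta L^*/(aa^*)$. Write $\Psi=\sum_j\psi_jz^j$ for its Laurent expansion *at the origin*, which exists wherever the poles lie.

The numerator $L\Phi_\Delta L^*$ has support in $(-J,J)$. Hence $\psi_j=0$ for $j\le-J$, and $(\psi_j)_{j\ge J}$ obeys a recurrence of order $2\nu$ whose characteristic roots are those of $aa^*$. By the choice of $m$, Lemma 1(i) applies to each entry along each residue class modulo $m$. This gives the following property.

**(P)** If $\psi_j=0$ for infinitely many positive $j$ in a residue class modulo $m$, then $\psi_j=0$ for every $j\ge J$ in that class.

**Lemma 3.** *Let the system be left invertible, let $\Delta\in\mathcal V$, and let $Z\subset\mathbb Z$ be unbounded above.*

*(i) If $\Gamma_\Delta(r,t)=0$ for all $r\in\mathcal K(\emptyset)$ and $t\in\mathcal K(Z)$, then $\Delta\in\mathcal N$.*

*(ii) If $\Delta\in\mathcal N$ and $\psi_{l-k}=0$ for all $k,l\in Z$, then $\Gamma_\Delta$ vanishes on $\mathcal K(Z)$.*

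*(iii) If $\Gamma_\Delta$ vanishes on $\mathcal K(Z)$, then $\Delta\in\mathcal N$ and $\psi_{l-k}=0$ for all sufficiently large $k,l\in Z$.*

*Proof.* (i) Since $\mathcal K(\emptyset)$ is shift invariant, every coefficient of $r\Phi_\Delta t^*$ vanishes. Over the rational functions, $\mathcal K(\emptyset)$ spans the left kernel of $H$.

As $Z$ is infinite, some nonzero scalar Laurent polynomial $b$ supported in $Z$ is divisible by $a$. The rows of $(b/a)L$ lie in $\mathcal K(Z)$. Together with $\mathcal K(\emptyset)\subset\mathcal K(Z)$, they span all rational rows. Thus $r\Phi_\Delta=0$ whenever $rH=0$.

Applying this to the rows of $I-HL/a$ gives $\Phi_\Delta=(HL/a)\Phi_\Delta$. Since $\Phi_\Delta=\Phi_\Delta^*$, we obtain $\Phi_\Delta=(HL/a)\Phi_\Delta(HL/a)^*$.

(ii) This follows from

$$\Gamma_\Delta(t,s)=\sum_{k,l}(tH)_k\,\psi_{l-k}\,(sH)_l^{\mathrm T}.\tag{12}$$

(iii) Part (i) gives $\Delta\in\mathcal N$. For finite $W\subset Z$, (10) and (12) show that the bilinear form with matrix $[\psi_{l-k}]_{k,l\in W}$ vanishes on a subspace of codimension at most $q\nu$. Its rank is therefore at most $2q\nu$.

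If the claim failed, there would be infinitely many pairs $k_i,l_i\in Z$ with $\psi_{l_i-k_i}\ne0$ and

$$\min(k_{i+1},l_{i+1})\ge\max(k_i,l_i)+J.$$

The submatrix $[\psi_{l_h-k_i}]_{i,h}$ is block upper triangular with nonzero diagonal blocks. Taking $2q\nu+1$ pairs contradicts the rank bound. ∎

In particular, a nonempty periodic set $Z$ is blind exactly when some nonzero $\Delta\in\mathcal N$ has $\psi_j=0$ on $Z-Z$. If the period is $P$, the recurrence shows that it suffices to impose this for $-J<j<J+2\nu P$. Blindness of a periodic set is thus a finite rank test.

**Theorem 1.** *For a left-invertible system (1):*

*(i) If $\alpha^\star>0$, the supremum in (8) is attained by a periodic set of period at most $m2^J$. In particular, $\alpha^\star$ is rational.*

*(ii) $\alpha^\star=0$ if and only if $mJ\mathbb Z$ is not blind.*

*(iii) If $\theta\mapsto\Phi_\theta$ is injective on $\Theta$, then $\alpha^\star\le1/2$. Otherwise $\alpha^\star=1$.*

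*Proof.* (i) Let $Z$ be blind, with direction $\Delta$ and positive density. By Lemma 3(iii), we may replace $Z$ by a tail $Z\cap[k_0,\infty)$ such that $\psi_j=0$ on $Z-Z$. Increasing $k_0$, we may also assume that every residue class modulo $m$ that meets $Z$ does so infinitely often. Let $\mathcal I$ be the set of these classes. By (P), $\psi_j=0$ whenever $j\ge J$ and $j\bmod m\in\mathcal I-\mathcal I$.

Consider the sets that obey two rules: their residues lie in $\mathcal I$, and $\psi_j=0$ for each of their differences $j$ with $|j|<J$. The set $Z$ obeys both. By Lemma 3(ii), every nonempty periodic set that obeys both is blind.

These sets correspond to walks in a directed graph with at most $m2^J$ vertices. The vertex at time $k$ records $k\bmod m$ and the indicator of the set on $[k,k+J)$. Every finite walk decomposes into simple cycles and a path of bounded length. Some simple cycle therefore has a proportion of occupied instants at least equal to the density of $Z$. Repeating that cycle gives a periodic blind set of period at most $m2^J$. There are only finitely many sets with such periods.

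(ii) If $\alpha^\star>0$, take a nonempty periodic blind set. Then $\psi_0=0$, and $\psi_j=0$ for infinitely many positive multiples of $m$. By (P), and since $\psi_j=0$ for $j\le-J$, the set $mJ\mathbb Z$ is blind. The converse is immediate.

(iii) A periodic set of density above $1/2$ meets all its translates, so $Z-Z=\mathbb Z$. If it is blind, then $\Psi=0$ and hence $\Phi_\Delta=0$ for a nonzero $\Delta$. Conversely, such a $\Delta$ makes $\mathbb Z$ blind. ∎

Maximizing the density of a set with forbidden differences is Motzkin's problem. For finitely many forbidden differences, periodic optimizers go back to Cantor and Gordon [18].

### C. The identifiability threshold

We describe arrangements of quiet instants by stationary random sets. Let $\mathcal P_\alpha$ be the weakly compact set of shift-invariant probability laws $\mu$ on subsets $Z\subset\mathbb Z$ with $\mu(0\in Z)\ge\alpha$. Put

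$$\mu[t]=\mu\{Z:t\in\mathcal K(Z)\},\qquad \mathcal K(\mu)=\{t\in\mathcal K:\mu[t]>0\}.$$

The map $\mu\mapsto\mu[t]$ is continuous. Since $\mathbb Z$ has only countably many finite subsets, $\mathcal K(Z)\subset\mathcal K(\mu)$ for $\mu$-almost every $Z$.

An input can make the noise in a difference appear larger, but not smaller. Two explanations of the same data will therefore give inequalities on their respective unaffected differences. The next result turns these inequalities into equalities.

**Proposition 2.** *Let $\mu,\mu'\in\mathcal P_\alpha$ and $0\ne\Delta\in\mathcal V$ satisfy*

$$\Gamma_\Delta(t)\le0\ \text{ on }\mathcal K(\mu),\qquad \Gamma_\Delta(t)\ge0\ \text{ on }\mathcal K(\mu').\tag{13}$$

*Then (i) $\alpha^2\le\alpha^\star$, and (ii) $\alpha\le\alpha^\star$ if the system is left invertible.*

*Proof.* (i) Draw $Z\sim\mu$ and $Z'\sim\mu'$ independently. By (13) and polarization, $Z\cap Z'$ is almost surely blind. By the ergodic theorem its density exists almost surely and has expectation at least $\alpha^2$.

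(ii) It suffices to prove that $\Gamma_\Delta(t)=0$ on $\mathcal K(\mu)$. Then $Z$ itself is almost surely blind, and the ergodic theorem applies again.

Draw $Z\sim\mu$ and $Z'_1,\dots,Z'_h\sim\mu'$ independently, and set

$$W=Z\cap[0,N),\qquad W_i=(W\cap Z_i')\setminus\bigcup_{j<i}Z_j'.$$

Almost surely, $\Gamma_\Delta$ is negative semidefinite on $\mathcal K(W)$ and vanishes on each $\mathcal K(W_i)$. By the Cauchy–Schwarz inequality, each $\mathcal K(W_i)$ is then $\Gamma_\Delta$-orthogonal to all of $\mathcal K(W)$, and so is their sum.

This sum contains the kernel $\mathcal K(\emptyset)$ of $t\mapsto tH$, and the sets $W_i$ are disjoint. Hence (10) yields

$$\operatorname{rank}\big(\Gamma_\Delta|_{\mathcal K(W)}\big)\le q\Big|W\setminus\bigcup_iW_i\Big|+hq\nu.$$

The right side has expectation at most $qN(1-\alpha)^h+hq\nu$.

Suppose that $t\in\mathcal K(\mu)$ has $\Gamma_\Delta(t)<0$, and shift it to have a window $[0,\ell)$. The translates $z^{j\ell}t$, $0\le j<\lfloor N/\ell\rfloor$, are mutually $\Gamma_\Delta$-orthogonal. The rank is at least the number of them in $\mathcal K(W)$, and each belongs to $\mathcal K(W)$ with probability $\mu[t]$. Consequently,

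$$\mu[t]\lfloor N/\ell\rfloor\le qN(1-\alpha)^h+hq\nu.$$

Divide by $N$, let $N\to\infty$, and then let $h\to\infty$. This gives $\mu[t]=0$, a contradiction. ∎

We can now prove the main result.

**Theorem 2.** *Let $\alpha\in(0,1)$.*

*(i) If system (1) is left invertible, then $\theta$ is identifiable at level $\alpha$ if and only if $\alpha>\alpha^\star$. In that case $\mathcal R_N(\alpha)=O(1/\log N)$. The threshold is the same if the quiet instants are revealed.*

*(ii) For an arbitrary system (1), identifiability fails if $\alpha<\alpha^\star$, and $\mathcal R_N(\alpha)=O(1/\log N)$ if $\alpha>\sqrt{\alpha^\star}$. Thus $\theta$ is identifiable at every level if and only if $\alpha^\star=0$.*

*Proof.* Proposition 1 gives the negative statements for $\alpha<\alpha^\star$. For $\alpha=\alpha^\star$ in (i), use the periodic set of Theorem 1(i). By averaging, one of its translates has at least $\alpha N$ elements in $[0,N)$.

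It remains to construct an estimator under either sufficient condition.

*Step 1: finitely many differences suffice.* By Proposition 2, no $(\mu,\mu',\Delta)$ with $\mu,\mu'\in\mathcal P_\alpha$ and $\|\Delta\|=1$ satisfies (13). The compact set of these triples is therefore covered by the open sets

$$\{\mu[t]>1/j,\ \Gamma_\Delta(t)>1/j\},\qquad\{\mu'[t]>1/j,\ \Gamma_\Delta(t)<-1/j\},$$

where $t\in\mathcal K$ and $j\ge1$. Take a finite subcover. We obtain a finite set $\mathcal T\subset\mathcal K$ and constants $\kappa>0$ and $\beta\in(0,1/2]$ with the following property. Writing $\mathcal T(\mu)=\{t\in\mathcal T:\mu[t]\ge2\beta\}$, for all $\mu,\mu'\in\mathcal P_\alpha$, $\Delta\in\mathcal V$ and $\epsilon\ge0$,

$$\Gamma_\Delta\le\epsilon\text{ on }\mathcal T(\mu),\quad\Gamma_\Delta\ge-\epsilon\text{ on }\mathcal T(\mu')\quad\Longrightarrow\quad\|\Delta\|\le\epsilon/\kappa.\tag{14}$$

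Shift the elements of $\mathcal T$ to have a common window $[0,\ell)$.

*Step 2: scalar statistics.* For $0\le k<N'=N-\ell+1$, write

$$Y_k^t=\langle z^kt,y\rangle=b_k^t+\xi_k^t.$$

By (6), $b_k^t$ is deterministic and $\xi_k^t\sim\mathrm N(0,\Gamma_\theta(t))$. Terms whose indices differ by at least $\ell$ are independent.

Extend the true quiet set with period $N$ and translate it uniformly at random. Its law $\mu_N$ belongs to $\mathcal P_\alpha$. If $t\in\mathcal T(\mu_N)$ and $N\ge\ell/\beta$, at least $2\beta N-\ell\ge\beta N'$ of the $b_k^t$ vanish.

Choose $\bar\sigma^2>0$ bounding $\Gamma_\theta(t)$ on $\Theta\times\mathcal T$. Put $M=\lceil2/\beta\rceil$ and $\tau^2=\log N/(2\bar\sigma^2M^2)$, and define

$$\hat\phi_{t,j}=\frac1{N'}\sum_k\cos(j\tau Y_k^t),\qquad \hat s_t=\min_{1\le j<M}\frac{-2\log\hat\phi_{t,j}}{j^2\tau^2}.$$

The logarithm of a nonpositive number is read as $-\infty$. We have

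$$\mathbb E\hat\phi_{t,j}=e^{-\Gamma_\theta(t)j^2\tau^2/2}g_{t,j},\qquad g_{t,j}=\frac1{N'}\sum_k\cos(j\tau b_k^t)\le1,$$

and the exponential factor is at least $N^{-1/4}$.

The Fejér kernel $1+2\sum_{1\le j<M}(1-j/M)\cos jx$ is nonnegative and equals $M$ at zero. Averaging it over $x=\tau b_k^t$ gives, for $t\in\mathcal T(\mu_N)$,

$$\max_jg_{t,j}\ge\frac{\beta M-1}{M-1}\ge\frac\beta2.$$

Each $\hat\phi_{t,j}$ has variance at most $2\ell/N'$. By Chebyshev's inequality, with probability $1-O(N^{-1/2})$ all of them lie within $\beta N^{-1/4}/4$ of their means. On this event, $\hat\phi_{t,j}e^{\Gamma_\theta(t)j^2\tau^2/2}$ never exceeds $2$. For $t\in\mathcal T(\mu_N)$, it is at least $\beta/4$ for some $j$. With $\eta=2\log(4/\beta)/\tau^2$, we conclude that

$$\hat s_t\ge\Gamma_\theta(t)-\eta\ \text{ on }\mathcal T,\qquad \hat s_t\le\Gamma_\theta(t)+\eta\ \text{ on }\mathcal T(\mu_N).\tag{15}$$

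*Step 3: the estimator.* The family $\{\mathcal T(\mu):\mu\in\mathcal P_\alpha\}$ is finite and does not depend on the data. Take its first member $\mathcal S$ for which the convex constraints

$$\hat\theta\in\Theta,\qquad\Gamma_{\hat\theta}(t)\le\hat s_t+\eta\ \text{ on }\mathcal T,\qquad\Gamma_{\hat\theta}(t)\ge\hat s_t-\eta\ \text{ on }\mathcal S\tag{16}$$

are feasible, and return the solution of least norm. If there is no such member, return $\theta_0$.

On the event (15), the true parameter is feasible with $\mathcal S=\mathcal T(\mu_N)$. For the selected solution, $\Delta=\hat\theta-\theta$ satisfies $\Gamma_\Delta\le2\eta$ on $\mathcal T(\mu_N)$ and $\Gamma_\Delta\ge-2\eta$ on the selected set $\mathcal S$. By (14), $\|\Delta\|\le2\eta/\kappa$. Since $\Theta$ is bounded, the risk is $O(1/\log N)$. ∎

**Remark 1.** The theorem also covers inputs that repeat their previous value at a fraction $\alpha$ of the instants. Append $d_{k-1}$ to the state and treat $d_k-d_{k-1}$ as the unknown input. This multiplies $H$ by $z/(z-1)$ and preserves left invertibility. The threshold is then that of the augmented system.

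### D. Minimax rates

The logarithmic lower bound rests on the following lemma, which shows that sparse signals can conceal a correlated change of covariance.

**Lemma 4.** *Let $\Omega$ be a symmetric $n_0\times n_0$ matrix with absolute row sums at most one. Let $\tau\ge1$ and $0<\delta\le1/2$. There are random vectors $u^0,u^1$, each of whose coordinates is nonzero with probability at most $c_0\delta\tau^2$, such that*

$$\mathrm{TV}\big(u^0+\mathrm N(0,I),\ u^1+\mathrm N(0,I+\delta\Omega)\big)\le c_0n_0e^{-\tau^2/8}.$$

*The summands are independent, and $c_0$ is an absolute constant.*

*Proof.* Write $\Omega=\sum_f\gamma_fff^{\mathrm T}$, using the unit vectors $e_i$ with weights $\Omega_{ii}$ and $(e_i\pm e_j)/\sqrt2$, $i<j$, with weights $\pm\Omega_{ij}$. For each $i$, we have $\sum_{f:f_i\ne0}|\gamma_f|\le2$.

Fix a real even Schwartz function $K$ whose Fourier transform $\hat K$ equals one on $[-1,1]$, and put $K_\tau(x)=\tau K(\tau x)$. Let $\Lambda_f$ be the image of the signed measure $K_\tau''(x)\,dx$ under $x\mapsto xf$. Let $\Lambda_+$ and $\Lambda_-$ be the sums of the positive and negative parts of the measures $\delta\gamma_f\Lambda_f/2$. They have equal mass because $\int K''=0$.

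Write $\pi(\Lambda)$ for the compound Poisson law with jump measure $\Lambda$, and take $u^0\sim\pi(\Lambda_+)$ and $u^1\sim\pi(\Lambda_-)$. Coordinate $i$ is nonzero with probability at most

$$\Lambda_\pm\{x:x_i\ne0\}\le\delta\tau^2\|K''\|_1.$$

Let $\varphi_s$ be the density of $\mathrm N(0,I+s\delta\Omega)$, and set $\pi_s=\pi((1-s)\Lambda_+)*\pi(s\Lambda_-)$. The laws $\pi_s*\varphi_s$, $0\le s\le1$, connect the two laws in the statement, and

$$\frac{d}{ds}(\pi_s*\varphi_s)=\frac\delta2\sum_f\gamma_f\,\pi_s*\big(\partial_f^2\varphi_s-\Lambda_f*\varphi_s\big).$$

Since $I+s\delta\Omega\succeq ff^{\mathrm T}/2$, the law $\varphi_s$ has an $\mathrm N(0,1/2)$ convolution factor along $f$. If $\varphi$ denotes that scalar density, then

$$\|\partial_f^2\varphi_s-\Lambda_f*\varphi_s\|_1\le\|g\|_1,\qquad g=\varphi''-K_\tau*\varphi''.$$

The transform $\hat g(\xi)=-\xi^2e^{-\xi^2/4}(1-\hat K(\xi/\tau))$ vanishes for $|\xi|\le\tau$. By Cauchy–Schwarz and Plancherel,

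$$\|g\|_1\le\|\hat g\|_2+\|\hat g'\|_2=O(e^{-\tau^2/8}).$$

Summing over $f$ and integrating over $s$ proves the bound. ∎

**Theorem 3.** *Let system (1) be left invertible.*

*(i) If $\mathcal N=\{0\}$, then $\alpha^\star=0$ and $\mathcal R_N(\alpha)\asymp N^{-1/2}$ for every $\alpha\in(0,1)$.*

*(ii) If $\mathcal N\ne\{0\}$ and (3) holds, then $\mathcal R_N(\alpha)\asymp1/\log N$ for every $\alpha\in(\alpha^\star,1)$.*

*Proof.* (i) Lemma 3(i) gives $\alpha^\star=0$. Under any $\mu\in\mathcal P_\alpha$, the set $Z$ is unbounded above with positive probability. For each $\Delta\ne0$, the same lemma therefore provides $r\in\mathcal K(\emptyset)$ and $t\in\mathcal K(\mu)$ with $\Gamma_\Delta(r,t)\ne0$.

Compactness, as in Step 1, gives a finite list of such pairs and constants $\beta,\kappa>0$. For every $\mu$ and $\Delta$, some listed pair satisfies $\mu[t]\ge2\beta$ and $|\Gamma_\Delta(r,t)|\ge\kappa\|\Delta\|$. Shift the pairs into a common window. In the notation of Step 2, set

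$$U_{r,t}=\frac1{N'}\sum_kY_k^r\arctan Y_k^t,\qquad V_t=\frac1{N'}\sum_k\frac1{1+(Y_k^t)^2}.$$

Since $Y_k^r$ is centered for every input, Gaussian integration by parts (Stein's identity) gives $\mathbb EU_{r,t}=\Gamma_\theta(r,t)\,\mathbb EV_t$. Thus $U_{r,t}-\Gamma_\theta(r,t)V_t$ is an average of centered variables with bounded variances and a bounded dependence range. Its second moment is $O(1/N)$.

If $\mu_N[t]\ge2\beta$ and $N$ is large, the terms with $b_k^t=0$ and Jensen's inequality give $\mathbb EV_t\ge\beta/(1+\bar\sigma^2)$. With probability $1-O(1/N)$, all these $V_t$ exceed half this bound.

Let $\hat\theta$ minimize $\sum_{(r,t)}(U_{r,t}-\Gamma_{\hat\theta}(r,t)V_t)^2$ over $\Theta$. On the preceding event, the triangle inequality yields

$$\frac{\kappa\beta}{2(1+\bar\sigma^2)}\|\hat\theta-\theta\|\le2\Big(\sum_{(r,t)}(U_{r,t}-\Gamma_\theta(r,t)V_t)^2\Big)^{1/2}.$$

This proves the upper bound.

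For the lower bound take $x_0=0$, $d=0$ and a nonzero $\Delta\in\mathcal V$. The Kullback–Leibler divergence between the noise sequences under $\theta_0$ and $\theta_0+\delta\Delta$ is $O(N\delta^2)$. Apply Pinsker's inequality and (5), with $\delta$ a small multiple of $N^{-1/2}$.

(ii) Theorem 2 gives the upper bound. For the lower bound choose $0\ne\Delta\in\mathcal N$ with $\theta_0\pm\Delta\in\Theta$. Put $\Phi=\Phi_{\theta_0}$ and $S=(H^*\Phi^{-1}H)^{-1}$. At all but finitely many points of the unit circle,

$$HSH^*\preceq\Phi,\qquad-S\preceq\Psi\preceq S,\qquad S\preceq Y\Phi Y^*\ \text{ if }YH=I.\tag{17}$$

The first relation holds because $\Phi^{-1/2}HSH^*\Phi^{-1/2}$ is an orthogonal projection. The second follows from $-\Phi\preceq\Phi_\Delta\preceq\Phi$ by congruence with $SH^*\Phi^{-1}$. The third is the Gauss–Markov inequality.

Let $[X\ Y]$ be the last $q$ rows of $(\mathcal M^*\mathcal M)^{-1}\mathcal M^*$. By (3) they are bounded on the circle. They satisfy $X=-YC(zI-A)^{-1}$ and $YH=I$, so $YF=-XG$ is bounded too. Hence $S$ is bounded there.

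Choose a common denominator $b$ of $S$ with $0<|b|\le1$ on the circle. Lemma 1(ii) gives $bb^*S=EE^*$, where $E=\sum_{i=0}^{e}E_iz^i$. By (17), $HEE^*H^*\preceq\Phi$, and the rational matrix $E^{-1}\Psi(E^*)^{-1}$ is bounded on the circle. Its Fourier coefficients $\omega_j$ are therefore summable. After shrinking $\Delta$ by a factor independent of $N$, the symmetric matrices

$$\Omega=[\omega_{l-k}]_{0\le k,l<N+e}$$

have absolute row sums at most one.

For $t\in\mathcal K$ with window $[0,N)$, let $c_t$ be the row of coefficients of $tHE$. Parseval's identity gives

$$\Gamma_{\theta_0}(t)\ge\|c_t\|^2,\qquad\Gamma_\Delta(t)=c_t\Omega c_t^{\mathrm T}.$$

Use inputs of the form $d_k=\sum_iE_iu_{k+i}$. Under $\theta_0+\delta\Delta$, the differences $\langle t,y\rangle$ then have the same joint law as

$$c_t(u+\zeta)+\zeta'(t),\qquad\zeta\sim\mathrm N(0,I+\delta\Omega).$$

Here $\zeta'$ is an independent centered Gaussian linear functional with variance $\Gamma_{\theta_0}(t)-\|c_t\|^2$. Its law does not depend on $\delta$.

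Apply Lemma 4 with $\tau^2=16\log N$ and $\delta=c/\log N$. Use $u^0$ under $\theta_0$ and $u^1$ under $\theta_0+\delta\Delta$. The two laws of the differences are within $O(1/N)$ in total variation. By Lemma 2, a sufficiently diffuse Gaussian initial state makes the same true of the full output laws.

Finally, $\Pr(d_k\ne0)\le16q(e+1)c_0c$. For small $c$, Markov's inequality bounds the probability of an inadmissible input by $1/8$. Now (5) gives $\mathcal R_N(\alpha)\ge\delta\|\Delta\|/4$ for large $N$. ∎

### E. Output matrices of full column rank

We now specialize to the setting of [6], where $C$ and $G$ have full column rank. Put $C^+=(C^{\mathrm T}C)^{-1}C^{\mathrm T}$ and $B_0=C(B-AC^+D)$. The single-step difference is $T=zI-CAC^+$, and it satisfies $TH=B_0+zD$ and $TF=CG$. The equation in (11) is therefore equivalent to

$$CG\Delta_Q(CG)^{\mathrm T}+T\Delta_RT^*=(B_0+zD)\Psi(B_0+zD)^*.\tag{18}$$

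**Corollary 1.** *Let $C$ and $G$ have full column rank, and let $A$ be nonsingular.*

*(i) If $\operatorname{rank}[B_0\ D]=2q$, which is the rank condition in [6, Proposition 1(i)], then $\alpha^\star=0$.*

*(ii) If $D=0$ and $\operatorname{rank}B=q$, then $\alpha^\star=0$ whenever $R$ is known or $\operatorname{rank}[B\ AB]=2q$.*

*(iii) If $D=0$, $\operatorname{rank}B=q$, $\operatorname{rank}[B\ AB]<2q$, $G=I$, and $\mathcal V$ contains all symmetric pairs, then $\alpha^\star=1/2$.*

*Proof.* The system is left invertible in each case. The left side of (18) contains only the powers $z^{-1},1,z$. If it vanishes, its $z^{-1}$ coefficient gives $C^+\Delta_R=0$. Multiplying its constant coefficient by $C^+$ then gives $\Delta_Q=0$, and hence $\Delta_R=0$. Thus $\theta\mapsto\Phi_\theta$ is injective.

A nonempty periodic blind set requires $\psi_0=0$. To prove $\alpha^\star=0$, it therefore suffices to show that $\Psi$ is always constant.

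(i) The matrix $B_0+zD$ has a constant left inverse, so $\Psi$ is a Laurent polynomial. If its highest power is $z^h$, the right side of (18) has the nonzero coefficient $D\psi_hB_0^{\mathrm T}$ at $z^{h+1}$. Hence $h\le0$, and $\Psi=\Psi^*$ is constant.

(ii) Here $\Psi=\psi_{-1}z^{-1}+\psi_0+\psi_{-1}^{\mathrm T}z$. With $P=C^+\Delta_R(C^+)^{\mathrm T}$, (18) gives $-AP=B\psi_{-1}B^{\mathrm T}$. If $R$ is known, then $P=0$. In general, this equation and its transpose show that the ranges of $AP$ and $P$ lie in the range of $B$. The condition $\operatorname{rank}[B\ AB]=2q$ then forces $AP=0$. In both cases $\psi_{-1}=0$.

(iii) Choose $b\ne0$ with $b$ and $Ab$ in the range of $B$. Set

$$\Delta_R=Cbb^{\mathrm T}C^{\mathrm T},\qquad\Delta_Q=-bb^{\mathrm T}-Abb^{\mathrm T}A^{\mathrm T}.$$

Then (18) holds with only $\psi_{\pm1}$ nonzero, so $2\mathbb Z$ is blind. Apply Theorem 1(iii). ∎

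## IV. Examples

The first three examples are those of [6]. All have $A=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, and we leave every entry of $Q$ and $R$ unknown. The single-step method fails to identify the pair in each of them. Under intermittent inputs they behave in three different ways.

**Example 1: threshold $1/3$.** Let

$$B=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad G=\begin{bmatrix}1\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\\1&1\end{bmatrix},\quad D=\begin{bmatrix}1&0\\2&0\end{bmatrix}.$$

Here $\det\mathcal M(z)=-z$, so no nonzero difference cancels every input. Writing $\Delta_R=CPC^{\mathrm T}$, we find

$$\Psi=\Delta_Q\begin{bmatrix}1&2\\2&4\end{bmatrix}+XPX^*,\qquad X=\begin{bmatrix}0&1-z^{-1}\\z-1&-z+2-2z^{-1}\end{bmatrix}.$$

The equation $\psi_0=0$ reads

$$\Delta_Q+2P_{22}=0,\quad2\Delta_Q-P_{12}+4P_{22}=0,\quad4\Delta_Q+2P_{11}-6P_{12}+9P_{22}=0.$$

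Its solutions are the multiples of $\Delta_Q=-4$, $P=\operatorname{diag}(-1,2)$. For this direction, $\psi_j\ne0$ exactly when $|j|\in\{1,2\}$. A periodic set is thus blind exactly when its elements are at least three apart. The covariances are identifiable if and only if $\alpha>1/3$, and the minimax rate is then $1/\log N$.

**Example 2: threshold zero and rate $N^{-1/2}$.** Let

$$B=\begin{bmatrix}1\\0\end{bmatrix},\quad G=\begin{bmatrix}1&0\\1&-2\end{bmatrix},\quad C=\begin{bmatrix}1&-2\\1&1\\-2&1\end{bmatrix},\quad D=\begin{bmatrix}1\\2\\1\end{bmatrix}.$$

Since $B_0=[1\ 0\ {-1}]^{\mathrm T}$, the proof of Corollary 1(i) shows that $\Psi$ is constant. The row $r=[1\ 1\ 1]$ has $rC=0$ and $rH=4$, so (11) gives $r\Delta_R=4\Psi H^*$. As $H$ is not constant, $\Psi=0$ and $\mathcal N=\{0\}$. All nine covariance parameters can be estimated at rate $N^{-1/2}$ for every $\alpha\in(0,1)$.

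**Example 3: threshold zero and rate $1/\log N$.** Keep $B$ and $C$ from Example 2, and take $G=[1\ 4]^{\mathrm T}$ and $D=0$. Comparing coefficients in (18) shows that $\mathcal N$ is spanned by $(0,CBB^{\mathrm T}C^{\mathrm T})$, with $\Psi=2-z-z^{-1}$. Since $\psi_0\ne0$, we have $\alpha^\star=0$. Condition (3) holds, so the minimax rate is $1/\log N$ for every $\alpha\in(0,1)$.

**Example 4: every rational threshold.** Let $u,h$ be integers with $1\le u\le h/2$, and let $\mathcal E=\{j:j\bmod h\in[u,h-u]\}$. The function

$$f(z)=1+\tfrac14\sum_{j\in\mathcal E}2^{-|j|}z^j$$

is rational and positive on the unit circle. Choose $(A,G,C)$ with scalar $F$ and $FF^*=f$. Take $B=0$ and $D=1$, with $Q$ and $R$ unknown. Expanding $\Psi=\Delta_Qf+\Delta_R$ at the origin gives $\psi_j=0$ for $j<0$, and

$$\psi_0=\Delta_Q+\Delta_R,\qquad\psi_j=\tfrac14\Delta_Q(2^{-j}-2^j)\mathbf 1_{\mathcal E}(j)\quad(j>0).$$

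A periodic set is blind exactly when its differences avoid $\mathcal E$.

The residues $0,\dots,u-1$ modulo $h$ give such a set. Conversely, translate a nonempty such set to contain zero. Its residues then have representatives in $(-u,u)$, with at most one from each pair $\{i-u,i\}$, $0<i<u$; this is the pairing in Katona's circle argument. Therefore $\alpha^\star=u/h$. Together with Example 2, this realizes every rational in $[0,1/2]$.

**Example 5: left invertibility cannot be dropped.** Consider a system with $G=0$, $Q$ fixed, and four inputs:

$$y_k^1=d_k^1+d_{k-1}^2+v_k^1,\qquad y_k^2=d_k^3+d_{k-2}^4+v_k^2.$$

Let $R=\operatorname{diag}(1+\vartheta,2-\vartheta)$ with $\vartheta\in[0,1]$. A set is blind exactly when its elements are at least three apart, so $\alpha^\star=1/3$.

For $\vartheta=0$, a random initial state and an input vanishing on $2\mathbb Z$ can add white Gaussian noise of unit variance to $y^1$. For $\vartheta=1$, the same can be done to $y^2$ with an input vanishing on $4\mathbb Z\cup(4\mathbb Z+1)$. In both cases the outputs are independent $\mathrm N(0,2I)$ vectors. By (5), identifiability fails at $\alpha=1/2>\alpha^\star$.

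## V. Conclusions

For a left-invertible linear Gaussian system, uniformly consistent identification of the noise covariances is possible exactly when the guaranteed fraction of quiet instants exceeds $\alpha^\star$. This threshold is computable, and it does not depend on whether the quiet instants are known. It is zero for many systems in which input cancellation fails. When there are no invariant zeros on the unit circle, the subspace $\mathcal N$ decides between the rates $N^{-1/2}$ and $1/\log N$.

The proofs use Gaussian noises and inputs independent of those noises, so they do not cover an attacker who reacts to the measurements. The estimators use finitely many differences selected by compactness, and we have not bounded their window length. For systems that are not left invertible and have $0<\alpha^\star<1$, the exact threshold remains open.
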